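\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Throughput Limits of Symmetric Half-Duplex Slotted ALOHA With Asynchronous Traffic and Arrival Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two equally loaded half-duplex slotted ALOHA nodes whose packets never arrive in the same slot are known to support any total load below $2/3$. We study how far this can be improved, and how much of it survives with $N$ nodes. The arrivals are i.i.d.\ over slots, and the nodes are equally loaded and use a common rule. The rule may set the transmission probability to any function of a finite window of the node's own past arrivals, but it does not adapt to feedback. We prove that every such rule is unstable above the load $N/(2N-1)$, so memory does not improve the two-node value. We construct a deterministic rule with two bits of memory that is stable below $\Lambda_N=2N/\bigl(2N+1+\sqrt{(2N-3)^2+4}\bigr)>1/2$, whereas the threshold of the best constant probability tends to $1/e$. For $N\ge50$, we prove that no rule is stable above $\Lambda_N$. Finally, for each fixed load below $1/2$ and all large $N$, one bit of memory gives an average delay that is bounded independently of $N$.
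\end{abstract}

\section{Introduction}
Slotted ALOHA is the natural access method for devices that are too simple to be scheduled. Its price is a throughput of about $1/e$ packets per slot in a large network \cite{BG}. Simple devices are usually half-duplex. Their traffic can also be asynchronous, in the sense that at most one of them receives a packet in any slot, as when a source hands each packet to one selected relay \cite{Bletsas}. A node that has just received a packet then knows that no other node did. We ask how much throughput identical nodes can extract from this knowledge.

The value $1/e$ appears throughout the work on stability. The authors in \cite{TM} showed that $N$ symmetric buffered nodes with independent arrivals have the maximum stable throughput $(1-1/N)^{N-1}$. The authors in \cite{RE} developed the comparison with saturated queues that is now the standard tool. In \cite{MM}, the same value was found as the symmetric capacity of the collision channel without feedback. The capacity region of that channel was identified with the closure of the ALOHA stability region in \cite{Anantharam} for a particular positively correlated arrival law, and asymptotically in \cite{BMP} for many nodes with independent arrivals.

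Higher throughput has been obtained by giving the nodes more information. In \cite{DP}, a node knows the state of its neighbors' queues. In \cite{PS}, the nodes remember past actions and feedback and use them to build a schedule. The authors in \cite{KHP} exploited correlated user activity, with heuristics that assign users to slots centrally.

The closest work is that of Hashemian and Ashtiani \cite{HA}. For two half-duplex nodes with asynchronous arrivals of rates $\lambda_1,\lambda_2$ and constant transmission probabilities $P_1,P_2<1$, they derived the steady-state distribution, the average delay, and the stability condition $\lambda_i<P_i(1-\lambda_1-\lambda_2)$. With equal rates, the total load can thus approach $2/3$, compared with $1/2$ in the classical two-node network. They left larger networks open. We know of no earlier determination of the stability threshold of their model for more nodes or for nodes with memory.

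In this paper, we consider $N$ equally loaded nodes in the model of \cite{HA}, with total load $\lambda$. All nodes use the same \emph{rule}, which maps a finite window of a node's own past arrivals to a transmission probability. The window may be arbitrarily long. As in \cite{HA}, feedback serves only to remove delivered packets. Within this class, our contributions are
\begin{itemize}
\item Proving that, for every $N\ge2$ and every rule, all queues grow linearly when $\lambda>N/(2N-1)$. The value $2/3$ of \cite{HA} is the case $N=2$ of this bound and cannot be improved.
\item Showing that the rule ``transmit if a packet arrived in one of the last two slots'' is stable for all loads below
\begin{equation}\label{eq:Lambda}
\Lambda_N=\frac{2N}{2N+1+\sqrt{(2N-3)^2+4}}>\frac12 .
\end{equation}
\item Proving that $\Lambda_N$ is exactly the largest stability threshold of any rule when $N\ge50$. For $3\le N\le49$, we determine the largest threshold only within a factor $1+1/((2N-1)(2N-3))$.
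\item Achieving an average delay of at most $1+28/(1-2\lambda)^3$ slots when $\lambda<1/2$ and $N\ge4/(1-2\lambda)^2$. With a constant probability, the delay at a fixed load grows at least linearly in $N$.
\end{itemize}

Our converse adds virtual nodes until the windows almost partition the past slots. Averaging over a random partition is a classical device in extremal set theory; see \cite{FK}, where the number of parts that belong to a given family is also controlled through eigenvalues. The eigenvalue calculation we use for biased bits is standard \cite{Friedgut}. Our search for influential window positions follows the idea of \cite{FKN} that a nearly linear Boolean function is governed by few coordinates. We prove all the estimates that we need.

Section~\ref{sec:system} defines the network and the rules. Section~\ref{sec:queueing} reduces stability to a one-slot quantity and expresses it through virtual nodes. Section~\ref{sec:stability} proves the results on stability and delay. Section~\ref{sec:numerical} evaluates the thresholds, and Section~\ref{sec:conclusion} lists what remains open.

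\section{System Model}\label{sec:system}
The network has $N\ge2$ nodes with infinite buffers and one receiver. Each slot $t=0,1,\dots$ carries a label $\omega_t\in\{0,1,\dots,N\}$. Label $i\ge1$ means that a packet arrives at node $i$, and label $0$ means that no packet arrives. The labels are i.i.d.\ with
\[
\Pr(\omega_t=i)=a=\lambda/N,\qquad 1\le i\le N,
\]
where $0<\lambda<1$. Let $A_i(t)=\ind\{\omega_t=i\}$, with $A_i(t)=0$ for $t<0$. Let $n_i(t)$ be the length of queue $i$ at the start of slot $t$, with $n_i(0)=0$.

A \emph{rule} is a function $g:\{0,1\}^m\to[0,1]$ for some $m\ge1$. Both $m$ and $g$ may depend on $N$ and $\lambda$. In slot $t$, node $i$ reads its window
\[
x^i(t)=(A_i(t-1),\dots,A_i(t-m))
\]
and, using a fresh private coin, becomes \emph{willing} with probability $g(x^i(t))$. We write $X_i(t)=1$ if it is willing and $X_i(t)=0$ otherwise. A willing node transmits if $n_i(t)>0$ and $A_i(t)=0$; the last condition is the half-duplex constraint. A packet departs exactly when it is the only one transmitted in its slot. With $B_i(t)$ denoting the indicator of a departure from node $i$,
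\[
n_i(t+1)=n_i(t)+A_i(t)-B_i(t).
\]
The constant rule $g\equiv P$ with $N=2$ gives the symmetric network of \cite{HA}. As in \cite{HA}, we exclude $g\equiv1$.

For a process $Y$, put $\overline{Y}=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E Y(t)$. A rule is \emph{stable} if $\overline{n_i}<\infty$, and its average delay is $D=\overline{n_i}/a$, in accordance with Little's law. By symmetry, neither notion depends on $i$. The \emph{capacity} $C_N$ is the supremum of the loads $\lambda$ at which some rule is stable.

\section{Queueing Theoretic Analysis}\label{sec:queueing}
We first show that stability is decided, except in a boundary case, by the service rate of a saturated network. We then write this rate in a form that does not involve the window length.

\subsection{The Saturated Service Rate}
Define
\[
S_i(t)=X_i(t)(1-A_i(t))\prod_{j\ne i}\bigl(1-X_j(t)(1-A_j(t))\bigr).
\]
Then $B_i(t)\ge S_i(t)$ whenever $n_i(t)>0$, and $B_i(t)=S_i(t)$ whenever all queues are non-empty. For $t\ge m$, the mean $\mu(g)=\E S_i(t)$ depends on neither $i$ nor $t$. The next two lemmas adapt the usual drift and saturation arguments \cite{TM,RE} to rules with memory.

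\begin{lemma}\label{lem:drift}
Let $R(t)\ge0$ have $R(0)=0$ and steps $\Delta(t)=R(t+1)-R(t)\in\{-1,0,1\}$. Suppose that for each $t\ge m$ there is a random variable $\xi(t)\in[-1,1]$, independent of $R(t-m)$ and of mean $-\gamma<0$, such that $\Delta(t)\le\xi(t)$ whenever $R(t)>0$. Then $\overline{R}\le(2m+1)\nu/\gamma$, where $\nu=\overline{\ind\{\Delta=1\}}$ is the rate of up-steps.
\end{lemma}
\begin{proof}
For $t\ge m$,
\[
R(t+1)^2-R(t)^2\le2R(t)\xi(t)+|\Delta(t)|
\le2R(t-m)\xi(t)+2\sum_{s=t-m}^{t-1}|\Delta(s)|+|\Delta(t)|.
\]
Taking expectations and summing over $m\le t<T$ gives
\[
2\gamma\sum_{t<T-m}\E R(t)\le m^2+(2m+1)\sum_{t<T}\E|\Delta(t)|.
\]
The down-steps never outnumber the up-steps, so $\overline{|\Delta|}\le2\nu$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:sat}
If $\mu(g)>a$, then $g$ is stable and $D\le(2m+1)/(\mu(g)-a)$. If $\mu(g)<a$, then $n_i(t)/t\to a-\mu(g)$ almost surely for every $i$, and $g$ is unstable.
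\end{lemma}
\begin{proof}
Put $\xi_i(t)=A_i(t)-S_i(t)$. It depends only on $\omega_{t-m},\dots,\omega_t$ and the coins of slot $t$, so it is independent of $n_i(t-m)$. The first claim is Lemma~\ref{lem:drift} with $R=n_i$ and $\nu=a$.

Now let $\mu(g)<a$. From $m$ slots after any given time on, $(\xi_i(t))_{i\le N}$ is a stationary $m$-dependent sequence with positive means, independent of the history before that time. By the strong law, there is an integer $H$ such that, given any history, all future partial sums of all the $\xi_i$ exceed $-H$ with probability at least $1/2$. If every queue holds at least $H$ packets, then on this event no queue ever empties, and $n_i(t)/t\to a-\mu(g)$ for all $i$.

Such a state can be reached from every state. With probability $a^{(2^N-1)H}$, the next slots bring $2^{N-1}H$ packets to node $1$, then $2^{N-2}H$ packets to node $2$, and so on. Node $i$ cannot transmit during its own run, so it gains $2^{N-i}H$ packets. It loses at most $(2^{N-i}-1)H$ during the later runs.

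Hence the conditional probability of the claimed limits, given any finite history, is bounded below by a positive constant. By L\'evy's zero--one law, the limits hold almost surely. Bounded convergence then gives $\overline{n_i}=\infty$.
\end{proof}

\subsection{The Network With Virtual Nodes}
Fix a slot $t\ge m$ and drop it from the notation. Let $q_1$ and $q_2$ be the probabilities that the set of willing nodes in $\{1,\dots,N\}$ is exactly $\{1\}$ and exactly $\{1,2\}$, respectively. A willing node has $S_i=1$ in two cases. Either no other node is willing and node $i$ is not receiving, or exactly one other node is willing and that node is receiving. Since the current label is independent of the $X_j$,
\begin{equation}\label{eq:mu}
\mu(g)=(1-a)q_1+(N-1)a\,q_2 .
\end{equation}

Write
\[
1/a=M+\delta,\qquad M=\lfloor1/a\rfloor\ge N,\qquad K=M-N.
\]
We split label $0$ at random into $K$ new labels $N+1,\dots,M$, each of probability $a$, and a blank label of probability $\delta a$. Each new label belongs to a \emph{virtual node}. A virtual node forms its window and decides whether it is willing by the same rule $g$, but it never transmits. This leaves the real network unchanged and makes $X_1,\dots,X_M$ exchangeable. Let $F=X_1+\dots+X_M$. Binomial coefficients outside their usual range are zero.

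\begin{lemma}\label{lem:virtual}
For every rule, $\mu(g)=a\,\E v_F$, where $v_0=0$ and, for $1\le k\le M$,
\begin{equation}\label{eq:v}
v_k=u_k-(1-\delta)\frac{\binom{K}{k-1}}{\binom Mk},\qquad
u_k=k\,\frac{\binom{K+1}{k-1}}{\binom{M}{k-1}} .
\end{equation}
\end{lemma}
\begin{proof}
Given $F=k$, the willing nodes form a uniformly distributed $k$-subset of $\{1,\dots,M\}$. Thus \eqref{eq:mu} gives $\mu(g)=a\,\E v_F$ with
\[
\binom Mk v_k=(M-1+\delta)\binom K{k-1}+(M-K-1)\binom K{k-2}.
\]
By Pascal's rule,
\[
M\binom K{k-1}+(M-K-1)\binom K{k-2}
=M\binom{K+1}{k-1}-(K+1)\binom K{k-2}
=(M-k+1)\binom{K+1}{k-1}.
\]
Since $k\binom Mk=(M-k+1)\binom M{k-1}$, we obtain \eqref{eq:v}.
\end{proof}

\section{Stability Region and Average Delay}\label{sec:stability}
We begin with the constant rule $g\equiv P$, which is the benchmark for what follows. Here \eqref{eq:mu} becomes
\begin{equation}\label{eq:muconst}
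\mu=P(1-P)^{N-2}\bigl[(1-a)(1-P)+(N-1)aP\bigr].
\end{equation}
By Lemma~\ref{lem:sat}, the best threshold of a constant rule is
\begin{equation}\label{eq:const}
C_N^{\rm const}=\sup_{0<P<1}\frac{NP(1-P)^{N-1}}{1+P(1-P)^{N-2}(1-NP)}.
\end{equation}
For $N=2$, the ratio is $2P/(1+2P)$, in agreement with \cite{HA}. As $N\to\infty$, the denominator is $1+O(1/N)$ uniformly in $P$, so $C_N^{\rm const}\to1/e$.

\subsection{A Converse for Every Number of Nodes}
\begin{theorem}\label{thm:converse}
Let $N\ge2$ and $\lambda>N/(2N-1)$. Under every rule, all queues grow linearly almost surely. Hence $C_N\le N/(2N-1)$, and $C_2=2/3$.
\end{theorem}
\begin{proof}
Here $1/a<2N-1$, so $M\le2N-2$, which is equivalent to $K+1\le M/2$. Therefore
\[
u_k\le k\Bigl(\frac{K+1}{M}\Bigr)^{k-1}\le k\,2^{1-k}.
\]
Since $\delta<1$, \eqref{eq:v} gives $v_1<1$, $v_2\le1$, and $v_k\le3/4$ for $k\ge3$. The equality $v_2=1$ requires both $K=0$ and $K+1=M/2$, that is, $M=N=2$. In that case $\Pr(F=2)<1$, because $g\not\equiv1$ and every window has positive probability. So $\E v_F<1$ in all cases, and Lemmas~\ref{lem:sat} and~\ref{lem:virtual} give the linear growth. Finally, $C_2\ge C_2^{\rm const}=2/3$.
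\end{proof}

\begin{remark}
Lemma~\ref{lem:virtual} uses only exchangeability and the independence of the current label. It therefore applies to each slot of any protocol in which identical nodes receive no feedback and observe only their own arrivals. Such a protocol may use unbounded memory, coded packets, a common clock, and shared randomness that is independent of the traffic. For $N\ge3$ and $\lambda>N/(2N-1)$, each slot still contains a success with probability at most $\lambda\max_kv_k<\lambda$.
\end{remark}

\subsection{The Two-Slot Rule}
When $1/a=2N-1$, \eqref{eq:v} gives $v_2=1$. This suggests a rule under which exactly two of the $M$ nodes are usually willing. The owners of the last two labels usually form such a pair, so we take
\[
g^*(x_1,x_2)=\max(x_1,x_2).
\]
This rule uses no coins and no knowledge of $N$ or $\lambda$. Let $\delta_N$ be the positive root of $\delta^2+(2N-3)\delta=1$. Then \eqref{eq:Lambda} can be written as
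\begin{equation}\label{eq:deltaN}
\Lambda_N=\frac{N}{2N-1+\delta_N},\qquad 0<\delta_N<\frac1{2N-3}.
\end{equation}

\begin{theorem}\label{thm:two}
For every $N\ge2$, the rule $g^*$ is stable if $\lambda<\Lambda_N$ and unstable if $\lambda>\Lambda_N$. Consequently,
\[
\frac12<\Lambda_N\le C_N\le\frac N{2N-1}<\Bigl(1+\frac1{(2N-1)(2N-3)}\Bigr)\Lambda_N ,
\]
and $C_N\to1/2$ as $N\to\infty$.
\end{theorem}
\begin{proof}
For $g^*$ we have $q_1=a^2+2a(1-Na)$ and $q_2=2a^2$. By \eqref{eq:mu},
\begin{equation}\label{eq:mustar}
\mu(g^*)-a=a\bigl[1-(2N+1)a+(4N-3)a^2\bigr].
\end{equation}
The smaller root of the quadratic is $\Lambda_N/N$, and the larger root exceeds $1/2$. Since $a<1/2$, the sign of \eqref{eq:mustar} is that of $\Lambda_N-\lambda$. The claims follow from Lemma~\ref{lem:sat}, Theorem~\ref{thm:converse}, and \eqref{eq:deltaN}.
\end{proof}

\subsection{The Exact Capacity for at Least Fifty Nodes}
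The rule $g^*$ misses the bound of Theorem~\ref{thm:converse} because the last two labels sometimes coincide. We now show that, for $N\ge50$, no longer window can recover any part of this loss.

\begin{theorem}\label{thm:exact}
Let $N\ge50$ and $\lambda>\Lambda_N$. Under every rule, all queues grow linearly almost surely. Hence $C_N=\Lambda_N$.
\end{theorem}

By Theorem~\ref{thm:converse}, we may assume throughout this subsection that $\Lambda_N<\lambda\le N/(2N-1)$. Then \eqref{eq:deltaN} gives
\[
M=2N-1\ge99,\qquad K=N-1,\qquad 0\le\delta<1/97.
\]
From \eqref{eq:v}, $v_1=1-(1-\delta)/M$ and $v_2=1+\delta/M$. For $3\le k\le N+1$,
\[
u_k=k\prod_{j=0}^{k-2}\frac{N-j}{M-j}\le\frac{50}{99}\,k\,2^{2-k},
\]
and $u_k=0$ for $k>N+1$. Thus $v_2$ is the largest of the $v_k$, and the losses $d_k=v_2-v_k$ satisfy
\begin{equation}\label{eq:loss}
d_0\ge1,\qquad d_1=\frac1M,\qquad d_2=0,\qquad
d_k\ge\begin{cases}0.24,&k\ge3,\\0.98,&k\ge10,\\1,&k>N+1.\end{cases}
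\end{equation}

We also need the correlation between the windows $x$ and $y$ of two distinct nodes (cf.\ \cite{Friedgut}). Every function $\phi$ of a window has an orthogonal decomposition $\phi=\sum_{k\ge0}\phi_k$, where $\phi_k$ is a linear combination of the products $\prod_{r\in T}(x_r-a)$ with $|T|=k$. Put $b=a/(1-a)$. Different positions are independent, and $\E[y_r-a\mid x_r]=-b(x_r-a)$. Hence
\begin{equation}\label{eq:eigen}
\E[\phi(y)\mid x]=\sum_{k\ge0}(-b)^k\phi_k(x).
\end{equation}
If $\phi$ and $\psi$ take values in $[0,1]$, their variances are at most their means. Then \eqref{eq:eigen} and the Cauchy--Schwarz inequality give
\begin{align}
\E[\phi(x)\psi(y)]&\le\E\phi\,\E\psi+b\sqrt{\E\phi\,\E\psi},\label{eq:c1}\\
\E[\phi(x)\phi(y)]&\le(\E\phi)^2+b^2\,\E\phi,\label{eq:c2}\\
\Var\bigl(\E[\phi(y)\mid x]\bigr)&\le b^2\,\E\phi.\label{eq:c3}
\end{align}
These inequalities hold for every window length and every parameter $a\le1/2$. For our value of $a$, we have $b\le1/(M-1)$.

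The next lemma shows that a rule that keeps up with the arrivals must respond strongly to two positions of its window.

\begin{lemma}\label{lem:structure}
If $\mu(g)\ge a$, then there are two positions $r$ with $\E[g\mid x_r=1]>2/3$.
\end{lemma}
\begin{proof}
Let $p=\E X_1$, $p_2=\E X_1X_2$, and $p_3=\E X_1X_2X_3$. The first three factorial moments of $F$ are
\[
f_1=Mp,\qquad f_2=M(M-1)p_2,\qquad f_3=M(M-1)(M-2)p_3 .
\]

\emph{Step 1: $F$ is concentrated at $2$.}
By Lemma~\ref{lem:virtual}, the hypothesis says that $\E d_F\le\delta/M$. From \eqref{eq:loss}, for all $0\le k\le M$,
\[
|k-2|\le Md_k,\qquad (k-2)^2\le\max(250,M)\,d_k+\frac{k(k-1)(k-2)}{40}.
\]
In the second inequality, the first term on the right suffices for $k\le9$. For $k\ge10$, use $z^2-z^3/40\le6400/27<245$ with $z=k-2$. Taking expectations and writing $\sigma=\E(F-2)^2$, we get
\begin{equation}\label{eq:sigma}
1.989\le f_1\le2.011,\qquad \sigma\le0.027+f_3/40 .
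\end{equation}

To bound $f_3$, condition on the window $x^3$ of node $3$, and let $h=\E[g(x^1)\mid x^3]$. At the positions where $x^3$ is one, $x^1$ and $x^2$ vanish. At the other positions, they are distributed as the windows of two distinct nodes with $b$ in place of $a$. So \eqref{eq:c2} gives
\[
\E[X_1X_2\mid x^3]\le h^2+b'^2h,\qquad b'=\frac b{1-b}\le\frac1{M-2}.
\]
Multiply by $g(x^3)$ and take expectations. We have $\E[g(x^3)h]=p_2$ and $h^2=(h-p)^2+2ph-p^2$, while $\E(h-p)^2\le b^2p$ by \eqref{eq:c3}. It follows that
\[
p_3\le b^2p+2pp_2-p^3+b'^2p_2 ,
\]
and hence
\[
f_3\le f_1+\Bigl(2f_1+\frac1{M-2}\Bigr)f_2-\Bigl(1-\frac3M\Bigr)f_1^3 .
\]
Since $f_2=\sigma+3f_1-4\le\sigma+2.033$, this yields
\[
f_3\le2.011+4.033(\sigma+2.033)-7.63\le2.6+4.1\sigma .
\]
Together with \eqref{eq:sigma}, we obtain $\sigma\le0.103$.

\emph{Step 2: $g$ is nearly linear.}
The part of $g$ of degree at most one is
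\[
L(x)=p+\sum_rc_r(x_r-a),\qquad c_r=\E[g\mid x_r=1]-\E[g\mid x_r=0]\in[-1,1].
\]
Put $W=\Var L=a(1-a)\sum_rc_r^2$ and $\rho=\E(X_1-L(x^1))^2=p(1-p)-W$. As $\Var g\le p(1-p)$, the parts of $g$ of degree at least two have total variance at most $\rho$. Thus \eqref{eq:eigen} gives $\Cov(X_1,X_2)\ge-bW-b^3\rho$. Using $(M-1)b\le1$,
\[
\sigma\ge\Var F\ge M(W+\rho)-M(M-1)(bW+b^3\rho)\ge(1-b^2)M\rho .
\]
Therefore $M\rho\le0.11$. Since $Ma\le1$ and $p\le2.011/99$,
\begin{equation}\label{eq:mass}
\sum_rc_r^2\ge MW=f_1(1-p)-M\rho>1.83 .
\end{equation}

\emph{Step 3: two coefficients are large.}
Because $X_1$ is an integer, $1-\cos(2\pi L)\le2\pi^2(X_1-L)^2$. By the independence of the positions,
\[
1-2\pi^2\rho\le\bigl|\E e^{2\pi\mathrm{i}L}\bigr|
=\prod_r\bigl(1-4a(1-a)\sin^2\pi c_r\bigr)^{1/2}
\le\exp\Bigl(-2a(1-a)\sum_r\sin^2\pi c_r\Bigr).
\]
Here $2\pi^2\rho\le0.022$ and $Ma(1-a)\ge0.98$. The inequality $-\ln(1-z)\le z/(1-z)$ gives
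\[
\sum_r\sin^2\pi c_r\le\frac{\pi^2M\rho}{0.978\cdot0.98}\le0.12\,\pi^2 .
\]
Concavity of the sine on $[0,2\pi/3]$ shows that $\sin^2\pi c\ge27c^2/16$ for $|c|\le2/3$. So the positions with $|c_r|\le2/3$ contribute at most $0.71$ to the sum in \eqref{eq:mass}. Each other position contributes at most $1$, and hence at least two positions have $|c_r|>2/3$. Finally, $c_r\ge-\E[g\mid x_r=0]\ge-p/(1-a)>-2/3$. Both positions therefore satisfy $\E[g\mid x_r=1]\ge c_r>2/3$.
\end{proof}

This rough description of $g$ is enough for an exact comparison with $g^*$.

\begin{lemma}\label{lem:compare}
If two positions $r$ satisfy $\E[g\mid x_r=1]>2/3$, then $\mu(g)\le\mu(g^*)$.
\end{lemma}
\begin{proof}
Permuting the positions does not change $\mu(g)$, so we take them to be $1$ and $2$. Let $g_{00}$, $g_{10}$, and $g_{01}$ be the functions of the remaining positions obtained by fixing $(x_1,x_2)$, and put
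\[
\eta=\E g_{00},\qquad \beta=\max(1-\E g_{10},\,1-\E g_{01}).
\]
The hypothesis gives $(1-a)\beta<1/3$, so $\beta<0.34$.

Let $F^*$ be the number of distinct nodes, real or virtual, that own the labels at positions $1$ and $2$. This is the value of $F$ under $g^*$, and
\[
\Pr(F^*=0)=\delta^2a^2,\qquad\Pr(F^*=1)=M(1+2\delta)a^2,\qquad\Pr(F^*=2)=M(M-1)a^2 .
\]
Condition on these two labels. Let $Z$ count the nodes that own neither label and are willing under $g$. Each node that owns neither label is willing with probability $\eta$.

If $F^*=0$, then $v_F-v_0\le F=Z$, whose conditional mean is $M\eta$. If $F^*=1$, then $v_F-v_1\le Z/M$, because $Z=0$ forces $F\le1$ and because $v_F\le v_1+1/M$ always. The conditional mean of $Z/M$ is at most $\eta$. Writing $\ell=\E[d_F\mid F^*=2]$, we conclude that
\begin{equation}\label{eq:diff}
\frac{\mu(g)-\mu(g^*)}a=\E[v_F-v_{F^*}]\le Ma^2\bigl[(1+\delta)^2\eta-(M-1)\ell\bigr].
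\end{equation}

To bound $\ell$, we may assume by symmetry that the labels at positions $1$ and $2$ belong to nodes $1$ and $2$, respectively. The probabilities below are conditional on this event. By \eqref{eq:loss},
\[
\ell\ge\Pr(F\le1)/M+0.24\Pr(F\ge3).
\]
Suppose first that $\beta\ge M\eta$. We have $F\le1$ whenever $Z=0$ and one of the nodes $1,2$ is unwilling. Hence $\Pr(F\le1)\ge\beta-(M-2)\eta\ge2\eta$, and $(M-1)\ell\ge1.9\eta$.

Suppose next that $\beta<M\eta$. Apply \eqref{eq:c1} on the remaining positions to the pairs $(g_{00},1-g_{10})$ and $(g_{00},1-g_{01})$. This gives
\begin{align*}
\Pr(F\ge3)&\ge\Pr(X_3=1)-\Pr(X_3=1,X_1=0)-\Pr(X_3=1,X_2=0)\\
&\ge\eta-2\bigl(\eta\beta+b\sqrt{\eta\beta}\bigr)
\ge\eta\Bigl(1-0.68-\frac{2\sqrt M}{M-1}\Bigr)\ge0.11\eta .
\end{align*}
Hence $(M-1)\ell\ge98\cdot0.24\cdot0.11\,\eta\ge1.9\eta$. Since $(1+\delta)^2<1.03$, the right side of \eqref{eq:diff} is at most zero in both cases.
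\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If some rule had $\mu(g)\ge a$, then Lemmas~\ref{lem:structure} and~\ref{lem:compare} would give $\mu(g^*)\ge a$. This contradicts \eqref{eq:mustar}, since $\lambda>\Lambda_N$. So $\mu(g)<a$ for every rule, and Lemma~\ref{lem:sat} gives the linear growth. Theorem~\ref{thm:two} supplies $C_N\ge\Lambda_N$.
\end{proof}

\subsection{Average Delay}
A stable constant rule has a large delay in a large network. Its departure rate is $a$, and $\E B_i(t)\le P\,\E n_i(t)$, so $D\ge1/P$. For $N\ge3$, Lemma~\ref{lem:sat} and \eqref{eq:muconst} give
\[
a\le P(1-P)^{N-2}\le Pe^{-(N-2)P}\le\frac{2}{(N-2)^2P}.
\]
Hence $D\ge\lambda(N-2)^2/(2N)$.

To avoid this growth, let a node be willing with certainty in the slot after an arrival, and with a small probability $P$ otherwise. This is the classical idea of immediate first transmission \cite{BG}. Under asynchronous traffic, these first transmissions never collide with each other.

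\begin{theorem}\label{thm:delay}
Let $\lambda<1/2$, $\varepsilon=1-2\lambda$, and $N\ge4/\varepsilon^2$. The rule $g(x_1)=x_1+(1-x_1)P$ with $P=\varepsilon/(2N)$ is stable, and its average delay satisfies $D\le1+28/\varepsilon^3$.
\end{theorem}
\begin{proof}
Note that $a\le\varepsilon^2/8$, and put $\kappa=(1-a)(1-P)^{N-1}\ge(1-a)(1-\varepsilon/2)$. The first term of \eqref{eq:mu} equals $\kappa(a+(1-\lambda)P)$. Therefore
\begin{equation}\label{eq:margin}
N\mu(g)\ge(1-a)\Bigl(1-\frac\varepsilon2\Bigr)\Bigl(\lambda+\frac{(1-\lambda)\varepsilon}2\Bigr)
\ge(1-a)\Bigl(\lambda+\frac{\varepsilon^2}4\Bigr)\ge\lambda+\frac{\varepsilon^2}8 .
\end{equation}

Let $R_i(t)=n_i(t)-A_i(t-1)\ge0$. Its step in slot $t$ is $A_i(t-1)-B_i(t)$. When $R_i(t)>0$, this is at most $A_i(t-1)-S_i(t)$, which is independent of $R_i(t-1)$ and has mean $a-\mu(g)$. By Lemma~\ref{lem:drift} with $m=1$ and by \eqref{eq:margin},
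\begin{equation}\label{eq:R}
\overline{R_i}\le24N\nu/\varepsilon^2,
\end{equation}
where $\nu$ is the rate of up-steps of $R_i$. It remains to show that up-steps are rare.

Let $J(t)$ be the number of nodes with $R_j(t)>0$. Each slot has at most one up-step and at most one down-step in the whole network, so $|J(t)-J(t-1)|\le1$. Moreover, $J(t-1)$ is independent of $\omega_{t-1}$. Let $\pi_t^+$ and $\pi_t^-$ be the probabilities that slot $t\ge1$ has an up-step and a down-step, respectively.

An up-step at node $i$ requires $\omega_{t-1}=i$, together with either $\omega_t=i$ or a transmission by another node $j$ with $R_j(t)>0$. If instead $\omega_{t-1}=0$, then each of the $J(t)$ non-empty nodes makes a down-step with probability at least $\kappa P$. With $\theta=\kappa(1-\lambda)$, we get
\[
\pi_t^+\le\lambda a+\lambda P\bigl(\E J(t-1)+1\bigr),\qquad
\pi_t^-\ge\theta P\bigl(\E J(t-1)-1\bigr).
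\]
Consequently,
\[
\pi_t^+\le\lambda(a+2P)+(\lambda/\theta)\pi_t^- .
\]
Here $\lambda(a+2P)=a(1-\lambda)\le a$. Also,
\[
\theta\ge\tfrac12(1-a)(1-\varepsilon/2)(1+\varepsilon)\ge\tfrac12(1-\varepsilon/8),
\]
so $\lambda/\theta\le(1-\varepsilon)/(1-\varepsilon/8)\le1-7\varepsilon/8$. Sum over $t$ and use that the down-steps never outnumber the up-steps. By symmetry, this gives $N\nu\le8a/(7\varepsilon)$. Then \eqref{eq:R} yields $\overline{R_i}\le28a/\varepsilon^3$, and $D=1+\overline{R_i}/a$ is bounded as claimed.
\end{proof}

Theorems~\ref{thm:converse} and~\ref{thm:delay} show a sharp change at the load $1/2$. At any fixed smaller load, the delay can be kept bounded as $N\to\infty$. At any fixed larger load, every rule is unstable once $N$ is large enough.

\section{Numerical Results}\label{sec:numerical}
Table~\ref{tab:thresholds} evaluates \eqref{eq:const}, \eqref{eq:Lambda}, and the bound of Theorem~\ref{thm:converse}; no simulation is involved. With a constant probability, a third node already lowers the threshold from $0.667$ to $0.454$, close to the classical value $4/9$. The two-slot rule raises it to $0.566$. The converse exceeds $\Lambda_N$ by about $6.1\%$ for three nodes and by about $0.3\%$ for ten. In the limit, two bits of memory increase the throughput by the factor $e/2\approx1.36$.

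\begin{table}[ht]
\centering
\caption{Thresholds on the total load $\lambda$. Bold entries are proved to equal $C_N$ or its limit.}
\label{tab:thresholds}
\begin{tabular}{l|ccccccc}
\hline
$N$ & 2 & 3 & 4 & 5 & 10 & 50 & $\infty$\\
\hline
Best constant rule & \textbf{0.667} & 0.454 & 0.425 & 0.411 & 0.388 & 0.372 & 0.368\\
Two-slot rule, $\Lambda_N$ & 0.553 & 0.566 & 0.556 & 0.547 & 0.525 & \textbf{0.505} & \textbf{0.500}\\
Converse, $N/(2N-1)$ & 0.667 & 0.600 & 0.571 & 0.556 & 0.526 & 0.505 & 0.500\\
\hline
\end{tabular}
\end{table}

Two comparisons show which assumptions cause the limit $1/2$. First, suppose that the nodes were full-duplex. Starting from empty queues, the rule $g(x_1)=x_1$ would deliver every packet with delay one at every load $\lambda<1$. The half-duplex constraint blocks only a fraction $\lambda/N$ of each node's slots, yet it halves the capacity as $N\to\infty$. Second, half-duplex nodes with distinct indices and a common clock can take turns. Each is then served at rate $(1-a)/N$, which exceeds $a$ for all $\lambda<N/(N+1)$. So the converse does not extend to scheduled access.

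\section{Conclusion}\label{sec:conclusion}
We studied equally loaded half-duplex ALOHA nodes with i.i.d.\ asynchronous traffic and a common, non-adaptive rule based on a finite window of their own arrivals. No such rule is stable above $N/(2N-1)$, so the two-node throughput of \cite{HA} is optimal in this class. A deterministic two-slot rule supports every load below $\Lambda_N>1/2$, and $\Lambda_N$ is the exact capacity for $N\ge50$. At a fixed load below $1/2$, the average delay can be kept bounded as the network grows. We have not determined whether $C_N=\Lambda_N$ for $3\le N\le49$, or whether the two-slot rule is stable at $\lambda=\Lambda_N$. Unequal arrival rates and rules that differ between nodes are also left open.

\end{document}
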